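# A short proof of asymptotic normality for the local linear estimator of the ROCOF derivative at interior points, with a corrected bias rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper simplifies the limit theory of the local linear estimator for the first derivative of the rate of occurrence of failures (ROCOF) under Aalen's model. Working at an interior time point, with a square integrable kernel and the assumptions of Gámiz, López-Montoya, Martínez-Miranda and Raya-Miranda (2019), we derive asymptotic normality from one identity for the characteristic function. No central limit theorem is invoked and no Lindeberg condition is checked. Their Theorem 1 is false as printed, so we prove it with two corrections: the bias term is $o_P(h)$ rather than $o_P(h^2)$, where $h$ is the bandwidth, and the integral in the limiting variance runs over $[-1,1]$. Poisson examples show that both corrections are necessary and that the rate $o_P(h)$ cannot be improved under these assumptions.

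*Keywords:* ROCOF; Counting process; Kernel smoothing; Derivative estimation; Characteristic function.

*2020 MSC:* 62G20, 62N05, 60G55

**Nomenclature**

| | |
|---|---|
| ROCOF | Rate of occurrence of failures |
| NHPP | Nonhomogeneous Poisson process |
| $C_k([0,T])$ | Functions that are $k$ times continuously differentiable on $[0,T]$ |
| $\mu_j$ | Kernel moment $\int u^jK(u)\,du$ |
| $\mathcal N(0,v)$ | Centred Normal law with variance $v\ge0$ |
| $\xrightarrow{P}$, $\xrightarrow{D}$ | Limits in probability and in distribution, as $n\to\infty$ |
| $\mathrm i$ | Imaginary unit |

## 1. INTRODUCTION

A repairable system deteriorates when its failures become more frequent and improves when they become rarer. Its trend can therefore be read from the sign of the derivative of the ROCOF (see Ascher and Feingold [1]). Within the multiplicative intensity model of Aalen [2], Gámiz *et al.* [3] estimate this derivative by a local linear fit, and use it to extend the SiZer map of Chaudhuri and Marron [4] to failure data. Their main theoretical result, Theorem 1 of [3], gives the order of the bias of the estimator and the Normal limit of its stochastic part.

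The proof in [3] follows Nielsen and Tanggaard [5]. The stochastic part is a martingale integral with a non-predictable integrand, a difficulty studied in general by Mammen and Nielsen [6]. It is replaced by a second integral with a predictable integrand. A variance condition and a Lindeberg condition are then checked, and normality is taken from the martingale central limit theorem in Ramlau-Hansen [7, Proposition 4.2.1].

Related estimators of derivatives are analysed by Jiang and Doksum [8], Chen [9] and Chen *et al.* [10]. There are also other routes to Normal limits for counting processes. Bladt and Lemvig [11] have recently treated occurrence/exposure rates in Markov and semi-Markov models using only classical central limit theorems. Torrisi [12] obtains Gaussian bounds for compensated integrals through an embedding in a bivariate Poisson process.

The purpose of this paper is to give a direct proof at interior time points, under the assumptions of [3]. We write the estimator with two random scalar coefficients, which stay outside the integrals. The remaining integrands are deterministic, and we compute the characteristic functions of their integrals from the definition of an intensity. This removes the replacement of the integrand, the Lindeberg condition and the martingale central limit theorem. Beyond calculus, the proof needs only dominated convergence, Lévy's continuity theorem and Slutsky's lemma.

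The ingredients are classical. Separating the random moments from the kernel averages is customary in local polynomial regression (Fan and Gijbels [13]). The exponential process we use is the one in the proof by Kunita and Watanabe [14] of Lévy's characterization of Brownian motion. Related exponentials underlie the martingale limit theorems of McLeish [15] and Jacod and Shiryaev [16, Chapter VIII]. Our contribution is the observation that, on the time scale of the kernel window, this method reduces to one identity with a fixed dominating function, and needs no stopping times or discretization.

The statement in [3] cannot be proved literally. Its bias rate $o_P(h^2)$ fails for an NHPP with a cubic rate, and the limits of integration in its variance are misprinted. We prove the corrected statement and show that its bias rate is the best possible under the same assumptions. In regression, it is well known that the local linear slope generally has a bias term of order $h^2$ even for very smooth curves; see [13] and Chang and Braun [17].

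Section 2 presents the model and the results. Section 3 shows that the corrections are necessary, and Section 4 concludes. The whole proof of the main theorem is in Appendix A. Appendix B proves a complement on the $h^2$ term of the bias.

## 2. LOCAL LINEAR ESTIMATION OF THE FIRST DERIVATIVE

### 2.1. Model and estimator

As in [3], the data are i.i.d. pairs $(N_i,Y_i)$, $i=1,\dots,n$, observed on $[0,T]$. The counting process $N_i$ has intensity $\alpha Y_i$, where $\alpha\ge0$ is deterministic and $Y_i\ge 0$ is predictable. Put $N=\sum_iN_i$ and $Y=\sum_iY_i$. Then $N$ has finitely many jumps, all of size one, and its intensity is $\lambda=\alpha Y$. By definition (Brémaud [18, Chapter II]), this means that

$$
E\int H(s)\,dN(s)=E\int H(s)\lambda(s)\,ds \tag{1}
$$

for every predictable $H\ge0$. When the intensity is bounded, (1) extends by linearity to bounded complex predictable $H$. We write $dM=dN-\lambda\,ds$. All integrals are taken path by path.

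A kernel is a real Borel function $K$ with $\mu_0=1$, $\mu_2>0$ and $\int K^2<\infty$. These conventions are implicit in [3, Section 2.2 and Appendix A]. We do not require $K$ to be bounded, continuous or nonnegative. With $K_h(x)=K(x/h)/h$, define

$$
a_j=\int_0^T(s-t)^jK_h(s-t)Y(s)\,ds,\qquad
w(s)=\frac{(s-t)\,a_0-a_1}{a_0a_2-a_1^2}\,K_h(s-t).
$$

The local linear estimator of $\alpha'(t)$ is $\widehat\alpha'_{LL}(t)=\int_0^Tw\,dN$. Its error is $B(t)+V(t)$, where

$$
B(t)=\int_0^Tw(s)\alpha(s)Y(s)\,ds-\alpha'(t),\qquad V(t)=\int_0^Tw(s)\,dM(s). \tag{2}
$$

The ratios and integrals that we use are well defined on events whose probability tends to one. They may be set to zero elsewhere.

### 2.2. Bias and asymptotic normality

**Theorem 1.** *Fix $t\in(0,T)$ and suppose that:*

*A1. $h=h_n\to0$ and $nh^3\to\infty$.*

*A2. The kernel $K$ is symmetric and vanishes outside $[-1,1]$.*

*A3. $\alpha\in C_2([0,T])$.*

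*A4. $\sup_{s\in[0,T]}|Y(s)/n-\gamma(s)|\xrightarrow{P}0$ for some strictly positive $\gamma\in C_1([0,T])$.*

*Then*

$$
B(t)=o_P(h) \tag{3}
$$

*and*

$$
(nh^3)^{1/2}V(t)\xrightarrow{D}\mathcal N(0,\sigma_t^2),\qquad
\sigma_t^2=\frac{\alpha(t)\int_{-1}^1u^2K^2(u)\,du}{\gamma(t)\mu_2^2}. \tag{4}
$$

In particular, the estimator is consistent. If also $nh^5=O(1)$, then $(nh^3)^{1/2}\{\widehat\alpha'_{LL}(t)-\alpha'(t)\}$ has the limit in (4).

Conditions A1–A4 are those of [3], where (3) is printed with $o_P(h^2)$ and (4) with $\int_0^T$. Under two further assumptions we can say exactly when the printed bias rate holds.

**Proposition 1.** *In the setting of Theorem 1, suppose that $\alpha'''(t)$ exists and that $\sup_{s\in[0,T]}E[Y_1(s)^2]<\infty$. Then*

$$
\frac{B(t)}{h^2}\xrightarrow{P}
\frac{\mu_4}{6\mu_2}\,\alpha'''(t)+\frac{\mu_4-\mu_2^2}{2\mu_2}\,\frac{\alpha''(t)\gamma'(t)}{\gamma(t)}. \tag{5}
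$$

*Hence $B(t)=o_P(h^2)$ if and only if this constant is zero.*

Formula (5) is the counterpart of the regression expansion in [13, Chapter 3], with $\gamma$ in the role of the design density.

## 3. THE NHPP CASE AND THE NEED FOR THE CORRECTIONS

Throughout this section $T=2$ and the $N_i$ are independent NHPPs with rate $\alpha$. Thus $Y_i\equiv1$, and A4 holds with $\gamma\equiv1$. The bandwidths $h=h_n<1$ are any that satisfy A1.

### 3.1. A counterexample to the printed statement

Take $t=1$ and the Epanechnikov kernel $K(u)=\frac34(1-u^2)$ on $[-1,1]$. It has $\mu_2=1/5$ and $\mu_4=\int u^2K^2(u)\,du=3/35$. Here $a_0=n$, $a_1=0$ and $a_2=nh^2/5$, so

$$
B(1)=\frac5h\int_{-1}^1uK(u)\,\alpha(1+hu)\,du-\alpha'(1). \tag{6}
$$

For $\alpha(s)=2+(s-1)^3$, all of A1–A4 hold, and (6) gives exactly

$$
B(1)=\tfrac37h^2 .
$$

This is not $o_P(h^2)$. In the same example $\sigma_1^2=30/7$, whereas the printed integral over $[0,T]$ gives $15/7$.

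The argument in [3] overstates two orders by a factor $h$. Its moment approximations show only that $(a_0a_3-a_1a_2)/(a_0a_2-a_1^2)=o_P(h)$. Also, its Taylor remainder $o(h^2)$ is integrated against $wY$, whose absolute integral has order $1/h$.

### 3.2. The corrected bias rate is the best possible

Keep $t=1$ and the same kernel, and let $\eta_n\in(0,1]$ tend to zero arbitrarily slowly. Define an odd function $\varphi$ by

$$
\varphi(x)=\sup_k\,\eta_k\min(1,x/h_k),\qquad x\ge0 .
$$

Since $\eta_k\to0$, the supremum is a uniform limit of finite maxima. Hence $\varphi$ is continuous, with $\varphi(0)=0$ and $|\varphi|\le1$. Put

$$
\alpha(1+x)=2+\int_0^x(x-z)\varphi(z)\,dz,\qquad |x|\le1 .
$$

This rate is positive, belongs to $C_2([0,2])$ and has $\alpha'(1)=0$. The function $\alpha(1+x)-2$ is odd. On $[0,h_n]$ it is at least $\eta_nx^3/(6h_n)$, because $\varphi(z)\ge\eta_nz/h_n$ there. Therefore (6) gives

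$$
B(1)\ge\eta_nh_n/14\qquad\text{for every } n .
$$

As $\eta_n$ is arbitrary, no rate better than (3) follows from A1–A4.

### 3.3. The endpoints must be excluded

The statement in [3] does not specify the range of $t$. Take $t=0$, $K=1/2$ on $[-1,1]$ and $\alpha(s)=1+s^2$. Then $w(hu)=(12u-6)/(nh^2)$ for $0\le u\le1$. It follows that $B(0)=h$, so even (3) fails. Moreover $nh^3\operatorname{Var}V(0)\to12$, while the formula in (4) would give $3/2$.

## 4. CONCLUDING REMARKS

We have proved Theorem 1 of [3] at interior points and under its original assumptions, with the two corrections that Section 3 shows to be unavoidable. The Normal approximation that motivates the pointwise SiZer intervals of [3] remains valid for the stochastic part of the error. Centring at the true derivative needs more care than the printed rate suggests. For instance, with the cubic rate of Section 3.1 and $h=n^{-1/7}$, the limit law of $(nh^3)^{1/2}\{\widehat\alpha'_{LL}(1)-\alpha'(1)\}$ has mean $3/7$. Our results are pointwise, and do not address the simultaneous or bootstrap intervals of [3].

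## REFERENCES

1. Ascher H, Feingold H. *Repairable Systems Reliability*. New York: Marcel Dekker; 1984.
2. Aalen OO. Nonparametric inference for a family of counting processes. *Ann Stat*. 1978;6:701–726.
3. Gámiz ML, López-Montoya AJ, Martínez-Miranda MD, Raya-Miranda R. Data visualization for reliability analysis of repairable systems. *Qual Reliab Engng Int*. 2019;35:99–115.
4. Chaudhuri P, Marron JS. SiZer for exploration of structures in curves. *J Am Stat Assoc*. 1999;94:807–823.
5. Nielsen JP, Tanggaard C. Boundary and bias correction in kernel hazard estimation. *Scand J Stat*. 2001;28:675–698.
6. Mammen E, Nielsen JP. A general approach to the predictability issue in survival analysis with applications. *Biometrika*. 2007;94:873–892.
7. Ramlau-Hansen H. Smoothing counting process intensities by means of kernel functions. *Ann Stat*. 1983;11:453–466.
8. Jiang J, Doksum K. On local polynomial estimation of hazard rates and their derivatives under random censoring. *IMS Lecture Notes Monogr Ser*. 2003;42:463–481.
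9. Chen F. Maximum local partial likelihood estimators for the counting process intensity function and its derivatives. *Stat Sinica*. 2011;21:107–128.
10. Chen F, Yip PSF, Lam KF. On the local polynomial estimators of the counting process intensity function and its derivatives. *Scand J Stat*. 2011;38:631–649.
11. Bladt M, Lemvig RF. Local estimation of transition rates of jump processes through discretization. arXiv:2605.03694; 2026.
12. Torrisi GL. Gaussian approximation of nonlinear Hawkes processes. *Ann Appl Probab*. 2016;26:2106–2140.
13. Fan J, Gijbels I. *Local Polynomial Modelling and Its Applications*. London: Chapman & Hall; 1996.
14. Kunita H, Watanabe S. On square integrable martingales. *Nagoya Math J*. 1967;30:209–245.
15. McLeish DL. Dependent central limit theorems and invariance principles. *Ann Probab*. 1974;2:620–628.
16. Jacod J, Shiryaev AN. *Limit Theorems for Stochastic Processes*. 2nd ed. Berlin: Springer; 2003.
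17. Chang F, Braun WJ. Bias reduction for local polynomial derivative estimation. arXiv:2608.13672; 2026.
18. Brémaud P. *Point Processes and Queues: Martingale Dynamics*. New York: Springer; 1981.

## Appendix A. PROOF OF THEOREM 1

In both appendices, integrals without limits are over $[-1,1]$. We begin with the step that produces the Normal law.

**Proposition A.** *Let $c\ge0$ and $0<\varepsilon=\varepsilon_n\to0$. For each $n$, let $N^*$ be a counting process on $[-1,1]$ with predictable intensity $\varepsilon^{-2}\rho$, where $\sup_u|\rho(u)-c|\xrightarrow{P}0$. Put $dM^*=dN^*-\varepsilon^{-2}\rho\,du$. Then, for every fixed real Borel function $g$ with $\int g^2<\infty$,*

$$
Z(g):=\varepsilon\int g\,dM^*\xrightarrow{D}\mathcal N(0,v),\qquad v=c\int g^2 .
$$

*Proof.* Delete the jumps of $N^*$ at the times when $\rho>c+1$. Since $\rho$ is predictable, (1) shows that this replaces $\rho$ by $\rho\,1\{\rho\le c+1\}$. With probability tending to one, nothing has changed. So we may assume that $\rho\le c+1$.

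Consider

$$
F(u)=\exp\Big\{\mathrm i\varepsilon\int_{-1}^ug\,dM^*+\frac c2\int_{-1}^ug^2\Big\},\qquad |F(u)|\le e^{v/2}.
$$

At a jump of $N^*$, the process $F$ is multiplied by $e^{\mathrm i\varepsilon g}$. Between jumps it is absolutely continuous, with derivative $(cg^2/2-\mathrm ig\rho/\varepsilon)F$. Adding up its increments gives

$$
F(1)-1=\int F(u-)\big(e^{\mathrm i\varepsilon g}-1\big)\,dN^*+\int F\Big(\frac{cg^2}2-\frac{\mathrm ig\rho}{\varepsilon}\Big)du .
$$

The first integrand is bounded and predictable. Taking expectations and applying (1) to $N^*$, we obtain

$$
e^{v/2}\,Ee^{\mathrm iZ(g)}-1=E\int FD\,du,\qquad
D=\frac{e^{\mathrm i\varepsilon g}-1-\mathrm i\varepsilon g}{\varepsilon^2}\,\rho+\frac{cg^2}2 . \tag{A.1}
$$

For each $u$, the first fraction tends to $-g(u)^2/2$ and $\rho(u)\xrightarrow{P}c$, so $D(u)\xrightarrow{P}0$. Also $|D|\le(c+1)g^2$, because $|e^{\mathrm ix}-1-\mathrm ix|\le x^2/2$. Dominated convergence, first for the expectation and then in $u$, gives $\int E|D(u)|\,du\to0$.

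Since $|F|\le e^{v/2}$, (A.1) yields $Ee^{\mathrm iZ(g)}\to e^{-v/2}$. Replacing $g$ by $\theta g$ gives $Ee^{\mathrm i\theta Z(g)}\to e^{-\theta^2v/2}$ for every real $\theta$, and Lévy's continuity theorem applies. ∎

*Proof of Theorem 1.* Take $n$ so large that $[t-h,t+h]\subset[0,T]$, and put

$$
y(u)=\frac{Y(t+hu)}n,\qquad b_j=\int u^jK(u)y(u)\,du=\frac{a_j}{nh^j}.
$$

The weights of the estimator are then

$$
w(t+hu)=\frac{(pu-q)K(u)}{nh^2},\qquad (p,q)=\frac{(b_0,b_1)}{b_0b_2-b_1^2}. \tag{A.2}
$$

By A4, $\sup_{|u|\le1}|y(u)-\gamma(t)|\xrightarrow{P}0$, so $b_j\xrightarrow{P}\gamma(t)\mu_j$. Symmetry gives $\mu_1=\mu_3=0$, and therefore

$$
p\xrightarrow{P}\frac1{\gamma(t)\mu_2},\qquad q\xrightarrow{P}0 . \tag{A.3}
$$

*The bias term.* Write $\alpha(t+hu)=\alpha(t)+hu\,\alpha'(t)+h^2r_h(u)$. By A3, $r_h(u)\to\alpha''(t)u^2/2$ uniformly on $[-1,1]$. Insert this and (A.2) in (2). The constant term vanishes because $pb_1-qb_0=0$, and the linear term cancels $\alpha'(t)$ because $pb_2-qb_1=1$. What remains is

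$$
\frac{B(t)}h=\int(pu-q)\,y(u)\,r_h(u)\,K(u)\,du\xrightarrow{P}\frac{\alpha''(t)\mu_3}{2\mu_2}=0 . \tag{A.4}
$$

The limit holds because $K$ is integrable and the other three factors converge uniformly, in probability, to bounded functions. This proves (3).

*The stochastic term.* Let $\varepsilon=(nh)^{-1/2}$, which tends to zero by A1. In the correspondingly rescaled filtration, $N^*(u)=N(t+hu)-N(t-h)$ has intensity $\varepsilon^{-2}\rho(u)$, with $\rho(u)=\alpha(t+hu)y(u)$. Hence Proposition A applies with $c=\alpha(t)\gamma(t)$. Writing $uK$ for the function $u\mapsto uK(u)$, we get from (A.2) the pathwise identity

$$
(nh^3)^{1/2}V(t)=p\,Z(uK)-q\,Z(K).
$$

Both $Z(uK)$ and $Z(K)$ converge in distribution. By (A.3) and Slutsky's lemma, the second term tends to zero in probability, and the first has a centred Normal limit with variance

$$
\frac{\alpha(t)\gamma(t)\int u^2K^2(u)\,du}{\gamma(t)^2\mu_2^2}=\sigma_t^2 .
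$$

This proves (4). ∎

**Remark.** The proof uses A1 only through $h\to0$ and $nh\to\infty$, and the smoothness of $\gamma$ only through its continuity at $t$. Independence of the systems serves only to ensure that $N$ has unit jumps and intensity $\alpha Y$. The degenerate case $\alpha(t)=0$ is included.

## Appendix B. PROOF OF PROPOSITION 1

The law of large numbers and A4 give $EY_1(s)=\gamma(s)$. By the second moment assumption,

$$
\sup_{|u|\le1}E|y(u)-\gamma(t+hu)|=O(n^{-1/2}),
$$

which is $o(h)$ by A1. Since $\gamma\in C_1([0,T])$, it follows that

$$
b_j=\gamma(t)\mu_j+h\gamma'(t)\mu_{j+1}+o_P(h).
$$

In particular, $b_3/h\xrightarrow{P}\gamma'(t)\mu_4$ and $q/h\xrightarrow{P}\gamma'(t)/\gamma(t)^2$.

Taylor's theorem gives $r_h(u)=\alpha''(t)u^2/2+h\alpha'''(t)u^3/6+o(h)$, uniformly on $[-1,1]$. The equality in (A.4) then becomes

$$
\frac{B(t)}{h^2}=\frac{\alpha''(t)}2\Big(p\,\frac{b_3}h-\frac qh\,b_2\Big)+\frac{\alpha'''(t)}6\,(pb_4-qb_3)+o_P(1).
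$$

By (A.3), the first bracket tends in probability to $\gamma'(t)(\mu_4-\mu_2^2)/\{\gamma(t)\mu_2\}$ and the second to $\mu_4/\mu_2$. This is (5). ∎
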